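# Smoothed Correlators for Two-Cut Matrix Models with Polynomial Potential: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brézin and Deo found that the smoothed density-density correlator of a two-cut Hermitian matrix model is determined by the four end points up to one constant, and that for an even potential this constant depends on the parity of the matrix size $N$. Both statements are proved here, as weak limits, for every confining polynomial potential whose limiting density is supported on two intervals. Critical potentials are included. The only asymptotic input is the standard description of the limiting density. The form of the correlator follows from one integration by parts, and the constant is expressed through the variance of the trace. For even potentials it is then fixed by a sum rule which is exact at finite $N$.

## 1. Introduction

The eigenvalues of a large random Hermitian matrix are correlated over distances comparable with the width of the spectrum. If they fill one interval, the smoothed correlator depends on the potential only through the two end points [1, 2, 3, 4]. A gap in the spectrum changes this. Loop equations gave one answer for two cuts [5], while orthogonal polynomials gave another, which distinguishes even from odd $N$ [6, 7]. Brézin and Deo [8] placed these answers in a single family labelled by a constant $C$. They obtained the family by formally varying the limiting density with respect to the potential, and the even and odd values of $C$ from an ansatz for the polynomials. Bonnet, David and Eynard [9] traced the discrepancy to the fact that each well holds an integer number of eigenvalues, and computed $C$ by a saddle point argument.

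The existing proofs obtain the correlator as a by-product of much finer results. One route starts from the Riemann–Hilbert asymptotics of the polynomials [10, 11] and averages their oscillations [12]. Another expands the multi-cut partition function [13, 14]. Closest in spirit to this note is the work of Albeverio, Pastur and Shcherbina [15]. They avoid Riemann–Hilbert analysis, work with resolvent identities and smoothed squares of the polynomials, and construct a $1/N$ expansion. In the two-cut case their potential is even and satisfies regularity conditions.

We show that the result of [8] needs none of this finer information. The correlator is built from three products of orthogonal polynomials, and only their weak limits matter. An integration by parts shows that the Cauchy transform of each limit is a polynomial divided by a square root. Counting degrees then leaves one constant. For an even potential, an integral which is exactly $0$ or $2$ determines it. The potential is any confining polynomial with a two-interval support. The density may vanish inside the support, or faster than a square root at an edge.

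Several ingredients are borrowed. Kanzieper and Freilikher [7] smooth the same three products, after assuming that the recurrence coefficients have period two. Integration by parts against the weight is the basis of the Shohat method which they use. Identity (3.3) below is the rank-one property exploited in [16]. The limiting form (3.9) is familiar from finite-gap Jacobi matrices, and for a fixed weight it is deduced from strong asymptotics in [17]. The degree count follows [9], and Appendix A is a variant of the Mhaskar–Saff restricted range inequalities [18]. The contribution here is the short, direct derivation of (3.9) and the use of the sum rule (5.1).

Section 2 fixes the notation and the meaning of smoothing. Section 3 develops the method for any number of cuts and recovers the single-cut formula. Section 4 treats the general double well (Theorem 1) and Section 5 the symmetric one (Theorem 2). Two misprints in [8] are corrected along the way. One estimate is deferred to Appendix A.

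## 2. Notation and Known Facts

Let $V$ be a real polynomial of even positive degree with positive leading coefficient. We average over $N\times N$ Hermitian matrices with the weight $Z^{-1}e^{-N\operatorname{Tr}V(M)}$, and put

$$
\rho(x)=\frac1N\operatorname{Tr}\delta(x-M),\qquad
\rho_2^c(\lambda,\mu)=\langle\rho(\lambda)\rho(\mu)\rangle_c,\qquad
G_N(z)=\Big\langle\frac1N\operatorname{Tr}\frac1{z-M}\Big\rangle .
$$

We use the following standard facts about the leading order [4, 18, 19, 20]. The mean density $\langle\rho\rangle$ converges weakly to a continuous probability density $\bar\rho$. Its support $S$ is a finite union of disjoint compact intervals $S_j=[a_{2j-1},a_{2j}]$, $j=1,\dots,q$. Let $\sigma(z)=\prod_{i=1}^{2q}(z-a_i)$, and take $\sqrt{\sigma}$ analytic off $S$ with $\sqrt\sigma\sim z^q$ at infinity. For non-real $z$,

$$
G_N(z)\to G(z)=\int\frac{\bar\rho(x)\,dx}{z-x},\qquad V'(z)-2G(z)=P(z)\sqrt{\sigma(z)}, \tag{2.1}
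$$

where $P$ is a non-zero real polynomial. Moreover, for a suitable constant $\ell$, the function

$$
U(x)=V(x)-2\int\log|x-y|\,\bar\rho(y)\,dy-\ell \tag{2.2}
$$

vanishes on $S$ and is non-negative on the real line.

On $S$ we have $\sqrt{\sigma(x+i0)}=i\epsilon_x\sqrt{|\sigma(x)|}$, where $\epsilon_x=+1$ on the rightmost cut and the sign alternates from cut to cut. We set $\epsilon_x=0$ off $S$.

Let $p_n$ be the orthonormal polynomials for the weight $w=e^{-NV}$, with positive leading coefficients. Put

$$
r=\int x\,p_Np_{N-1}\,w\,dx,\qquad u=p_N,\qquad v=r\,p_{N-1}.
$$

The number $r$ is the leading coefficient of $p_{N-1}$ divided by that of $p_N$. The zeros of $u$ and $v$ are real and interlace, and the Christoffel–Darboux formula [21] reads

$$
K(x,y)=\sum_{n<N}p_n(x)p_n(y)=\frac{u(x)v(y)-v(x)u(y)}{x-y}. \tag{2.3}
$$

The determinantal formulae [22] give $N\langle\rho(x)\rangle=K(x,x)w(x)$ and

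$$
N^2(\lambda-\mu)^2\rho_2^c(\lambda,\mu)=-\big[u(\lambda)v(\mu)-v(\lambda)u(\mu)\big]^2w(\lambda)w(\mu). \tag{2.4}
$$

Smoothing means taking a weak limit. We write $\Gamma_N\simeq\Gamma_N'$ if

$$
\iint\varphi(\lambda,\mu)\,(\lambda-\mu)^2\,\big(\Gamma_N-\Gamma'_N\big)\,d\lambda\,d\mu\to0 \tag{2.5}
$$

for every continuous $\varphi$ of at most polynomial growth. The factor $(\lambda-\mu)^2$ loses no information. Indeed $\int\rho_2^c\,d\mu=0$, so that

$$
\langle\operatorname{Tr}f(M)\operatorname{Tr}g(M)\rangle_c=-\frac{N^2}{2}\iint\big(f(\lambda)-f(\mu)\big)\big(g(\lambda)-g(\mu)\big)\rho_2^c\,d\lambda\,d\mu .
$$

Thus (2.5) controls these covariances for all $C^1$ functions with polynomially bounded derivatives. Taking $f(x)=g(x)=x$ and using (2.4), we get the exact relation

$$
R_N\equiv\langle\operatorname{Tr}M\operatorname{Tr}M\rangle_c=r^2 .
$$

## 3. The Kernel at Large $N$

By (2.4), we need only the weak limits of the three measures $fw\,dx$ with $f=u^2,\ v^2,\ 2uv$. Throughout, $z$ is a fixed non-real number, and for a polynomial $f$ we write

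$$
\widehat f(z)=\int\frac{f(x)w(x)}{z-x}\,dx .
$$

**(i) Exact identities.** The quotient $(f(z)-f(x))/(z-x)$ is a polynomial in $x$ of degree less than $\deg f$. Orthogonality therefore gives

$$
\widehat{fu}=f\,\widehat u\quad(\deg f\le N),\qquad \widehat{fv}=f\,\widehat v\quad(\deg f\le N-1). \tag{3.1}
$$

From $\int K(z,x)w(x)\,dx=1$ and $K(x,x)=u'v-v'u$ we obtain

$$
u\widehat v-v\widehat u=1,\qquad u'\widehat v-v'\widehat u=NG_N. \tag{3.2}
$$

Define

$$
A_N=\widehat{u^2}=u\widehat u,\qquad B_N=\widehat{v^2}=v\widehat v,\qquad D_N=1+\widehat{2uv}=u\widehat v+v\widehat u .
$$

Squaring the first identity in (3.2) gives

$$
D_N^2-4A_NB_N=1. \tag{3.3}
$$

**(ii) Compactness.** Appendix A proves the following estimate. Given $\delta>0$ and $k\ge0$, there are numbers $\eta_N\to0$ such that every polynomial $f$ of degree at most $2N$ satisfies

$$
\int_{\operatorname{dist}(x,S)\ge\delta}(1+|x|)^k\,|f|\,w\,dx\le\eta_N\int_S|f|\,w\,dx . \tag{3.4}
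$$

Since $\int|p_Np_{N-1}|w\,dx\le1$, this shows that $r$ is bounded. The three measures therefore have bounded total variation. Hence $A_N,B_N,D_N$ and their $z$-derivatives are $O(1)$, and so are $u\widehat v=(D_N+1)/2$ and $v\widehat u=(D_N-1)/2$.

By (3.4) and weak compactness, every sequence of values of $N$ tending to infinity has a subsequence along which the three measures converge against all continuous functions of polynomial growth. The limits are real measures carried by $S$. We call such a subsequence *convergent* and work along one. The limits $A,B,D$ of $A_N,B_N,D_N$ are analytic off $S$.

**(iii) Integration by parts.** Let $x_1<y_1<x_2<\dots<y_{N-1}<x_N$ be the zeros of $u$ and $v$, and put $y_N=+\infty$. Then

$$
\Big|\frac{u'}u-\frac{v'}v\Big|=\Big|\sum_{j=1}^N\int_{x_j}^{y_j}\frac{dx}{(z-x)^2}\Big|\le\frac{\pi}{|\operatorname{Im}z|}.
$$

By (3.2), $NG_N=u'/u+(u'/u-v'/v)\,v\widehat u$. Consequently

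$$
\frac{u'}u=NG_N+O(1),\qquad \frac{v'}v=NG_N+O(1). \tag{3.5}
$$

Since $w'=-NV'w$, integration by parts gives, for any polynomial $f$,

$$
N\,\widehat{V'f}=\widehat{f'}-\frac{d}{dz}\widehat f . \tag{3.6}
$$

Take $f=u^2,\ v^2,\ 2uv$ in turn, and let $X_N$ stand for $A_N,\ B_N,\ D_N$ respectively. By (3.1), $\widehat{f'}$ equals

$$
2\frac{u'}u\,u\widehat u,\qquad 2\frac{v'}v\,v\widehat v,\qquad 2\frac{u'}u\,u\widehat v+2\frac{v'}v\,v\widehat u .
$$

By (3.5), each of these is $2NG_NX_N+O(1)$. So in all three cases

$$
\widehat{V'f}=2G_NX_N+O(1/N). \tag{3.7}
$$

Let $\nu$ be the limit of $fw\,dx$. Then $X_N\to X=\kappa+\int d\nu(x)/(z-x)$, with $\kappa=0,0,1$ respectively. The limit of (3.7) is $\int V'(x)\,d\nu(x)/(z-x)=2GX$. Subtract this from $V'(z)X(z)$ and use (2.1):

$$
P(z)\sqrt{\sigma(z)}\,X(z)=\kappa V'(z)+\int\frac{V'(z)-V'(x)}{z-x}\,d\nu(x). \tag{3.8}
$$

The right-hand side is a real polynomial. Thus $Q=\sqrt\sigma\,X$ is a rational function with real coefficients.

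**(iv) Absence of poles.** There is no pole of $Q$ off $S$, because $\sqrt\sigma$ and $X$ are analytic there. At a point $x_0\in S$, dominated convergence gives $iyX(x_0+iy)\to\nu(\{x_0\})$ as $y\downarrow0$. Therefore

$$
iy\,Q(x_0+iy)\to i\,\epsilon_{x_0}\sqrt{|\sigma(x_0)|}\;\nu(\{x_0\}).
$$

A pole at $x_0$ would thus be simple, with a purely imaginary residue. But a real rational function has real residues at real points. Hence $Q$ is a polynomial.

Together with (3.3), this gives real polynomials $\alpha,\beta,\gamma$ with

$$
A=\frac{\alpha}{\sqrt\sigma},\qquad B=\frac{\beta}{\sqrt\sigma},\qquad D=\frac{\gamma}{\sqrt\sigma},\qquad \gamma^2-4\alpha\beta=\sigma . \tag{3.9}
$$

At infinity $A,B\to0$ and $D\to1$. So $\alpha$ and $\beta$ have degree less than $q$, and $\gamma$ is monic of degree $q$.

The functions (3.9) have continuous boundary values inside the cuts and at most inverse square root singularities at the end points. The limit measures therefore have no atoms, and Stieltjes inversion gives their densities as $\alpha,\beta,\gamma$ times $\epsilon_x/(\pi\sqrt{|\sigma(x)|})$.

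Now expand the square in (2.4). Products of our measures converge to the products of the limits: on compact sets approximate $\varphi$ by sums of products, and use (3.4) for the tails. Along the subsequence we obtain

$$
2\pi^2N^2\rho_2^c(\lambda,\mu)\simeq\frac{\epsilon_\lambda\epsilon_\mu}{\sqrt{|\sigma(\lambda)\sigma(\mu)|}}\,\frac{F(\lambda,\mu)}{(\lambda-\mu)^2}, \tag{3.10}
$$

where

$$
F(\lambda,\mu)=\gamma(\lambda)\gamma(\mu)-2\alpha(\lambda)\beta(\mu)-2\beta(\lambda)\alpha(\mu). \tag{3.11}
$$

The polynomial $F$ is symmetric, has degree at most $q$ in each variable, and satisfies $F(\lambda,\lambda)=\sigma(\lambda)$.

For a single cut $[a,b]$ these three properties force $F=\lambda\mu-\frac12(a+b)(\lambda+\mu)+ab$. This is the universal correlator of [1, 2, 3].

## 4. The General Double Well

Let $q=2$ and write $\sigma(z)=z^4-sz^3+e_2z^2-e_3z+e_4$. Define

$$
F_C(\lambda,\mu)=\lambda^2\mu^2-\frac s2\lambda\mu(\lambda+\mu)+e_2\lambda\mu-\frac{e_3}2(\lambda+\mu)+e_4+C(\lambda-\mu)^2. \tag{4.1}
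$$

The difference $F-F_0$ is symmetric and vanishes on the diagonal, so it is divisible by $(\lambda-\mu)^2$. It has degree at most two in each variable, so the quotient is a constant. Thus $F=F_C$ for some $C$. Comparing the coefficients of $\lambda^2\mu^0$ in (3.11) and (4.1), we find

$$
C=\gamma(0). \tag{4.2}
$$

To identify $C$, note that $\int2uv\,w\,dx=0$ and $\int2x\,uv\,w\,dx=2R_N$. Along the subsequence $R_N$ therefore tends to a limit $R$, and at infinity

$$
D(z)=1+\frac{2R}{z^2}+O(z^{-3}),\qquad \sqrt{\sigma(z)}=z^2-\frac s2z+\frac{e_2}2-\frac{s^2}8+O(z^{-1}).
$$

The constant term of $\gamma=\sqrt\sigma\,D$ is then $C=2R+e_2/2-s^2/8$.

So (3.10) holds along every convergent subsequence with $F=F_{C_N}$, where $C_N=2R_N+e_2/2-s^2/8$. Since every sequence has a convergent subsequence, it holds as $N\to\infty$ through all integers. We have proved the following.

**Theorem 1.** *Let $V$ be a real polynomial of even degree with positive leading coefficient, whose limiting density has a support made of exactly two intervals. Then $R_N=\langle\operatorname{Tr}M\operatorname{Tr}M\rangle_c$ is bounded and, in the sense of (2.5),*

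$$
2\pi^2N^2\rho_2^c(\lambda,\mu)\simeq\frac{\epsilon_\lambda\epsilon_\mu}{\sqrt{|\sigma(\lambda)\sigma(\mu)|}}\,\frac{F_{C_N}(\lambda,\mu)}{(\lambda-\mu)^2},\qquad C_N=2R_N+\frac{e_2}2-\frac{s^2}8 . \tag{4.3}
$$

To compare with [8], expand (4.1) to check that

$$
\frac{2F_C(\lambda,\mu)}{(\lambda-\mu)^2}=\frac{\sigma(\lambda)+\sigma(\mu)}{(\lambda-\mu)^2}-\frac12\,\frac{\sigma'(\lambda)-\sigma'(\mu)}{\lambda-\mu}+\lambda^2+\mu^2-\frac s2(\lambda+\mu)+2C .
$$

This is the general two-cut expression in Section 4 of [8], except that the arXiv text prints the coefficient of the $\sigma'$ term as $+1$. That is a misprint: the coefficient $-\frac12$ is the one which reduces to the symmetric formula given later in the same section.

## 5. The Symmetric Double Well, Odd and Even $N$

Suppose in addition that $V$ is even. Then $S=[-b,-a]\cup[a,b]$ with $0<a<b$, and $\sigma(z)=(z^2-a^2)(z^2-b^2)$. Each $p_n$ has the parity of $n$.

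If $N$ is even, $v/x$ is a polynomial of degree $N-2$, and so is orthogonal to $u$. If $N$ is odd, $u/x$ equals $p_{N-1}/r$ plus terms of lower degree, and so its scalar product with $v=rp_{N-1}$ is $1$. For every $N$ we thus have the sum rule

$$
\int\frac{2u(x)v(x)}{x}\,w(x)\,dx=1-(-1)^N. \tag{5.1}
$$

We pass to the limit along a convergent subsequence of fixed parity. The polynomial $f=2uv/x$ satisfies $\int_S|f|w\,dx\le2r/a$, so (3.4) gives $\int_{|x|\le a/2}|f|w\,dx\to0$. At the cost of an error $o(1)$, we may therefore replace $1/x$ in (5.1) by the continuous function $x/\max(x^2,a^2/4)$. If $\nu$ is the limit of $2uvw\,dx$, it follows that

$$
D(0)=1-\int\frac{d\nu(x)}x=(-1)^N .
$$

Our branch of $\sqrt\sigma$ is negative in the gap, so $\sqrt{\sigma(0)}=-ab$. By (4.2),

$$
C=\gamma(0)=\sqrt{\sigma(0)}\,D(0)=-(-1)^Nab .
$$

This value is the same for all convergent subsequences of a given parity, which proves the second result.

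**Theorem 2.** *Let $V$ be as in Theorem 1 and even, with support $[-b,-a]\cup[a,b]$, $0<a<b$. Then $C_N+(-1)^Nab\to0$ and, in the sense of (2.5),*

$$
2\pi^2N^2\rho_2^c(\lambda,\mu)\simeq\frac{\epsilon_\lambda\epsilon_\mu}{\sqrt{|\sigma(\lambda)\sigma(\mu)|}}\left[\frac{(\lambda\mu-a^2)(\lambda\mu-b^2)}{(\lambda-\mu)^2}-(-1)^Nab\right]. \tag{5.2}
$$

We add three remarks.

(i) The constant is quoted in [8] as $(-1)^Nab$. The averaged squared kernels displayed in Section 5 of [8] correspond to the sign found here, as do the formulae of [7] and [9].

(ii) Since $\epsilon_{-\mu}=-\epsilon_\mu$, the constant cancels from $\rho_2^c(\lambda,\mu)+\rho_2^c(\lambda,-\mu)$. This is why the folded correlator in Section 3 of [8] has no ambiguity.

(iii) Combining the two theorems gives $R_N=\frac14\big(b-(-1)^Na\big)^2+o(1)$. The alternation of this recurrence coefficient, which is an input in [7, 8], is here a consequence.

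## 6. Conclusion

For a polynomial potential with two cuts, the numerator of the smoothed correlator is a symmetric polynomial, quadratic in each variable, which equals $\sigma$ on the diagonal. This leaves one constant, which measures the fluctuation of $\operatorname{Tr}M$. For an even potential the constant alternates with $N$, because its sign records which of $p_N$ and $p_{N-1}$ vanishes at the origin. Critical potentials need no separate treatment, since step (iv) of Section 3 disposes of the zeros of $P$ wherever they lie.

The argument gives no rate of convergence. Like [8], it does not determine how $C_N$ varies with $N$ for an asymmetric potential. For that quasi-periodic dependence we refer to [9, 10, 12, 13, 14].

## Appendix A

We prove (3.4). Let $m_j=\int_{S_j}\bar\rho\,dx$ and

$$
g_j(z)=\frac1{m_j}\int_{S_j}\log(z-y)\,\bar\rho(y)\,dy .
$$

A circuit around $S_j$ changes $g_j$ by $2\pi i$. Hence $e^{-g_j}$ is single-valued and analytic off $S_j$, and it behaves as $1/z$ at infinity. Because $\bar\rho$ is bounded, $\operatorname{Re}g_j$ is continuous in the whole plane and differs from $\log(1+|z|)$ by a bounded function.

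Choose integers $n_j=2Nm_j+\theta_j$ with $0<\theta_j\le1$. For a polynomial $f$ of degree at most $2N$, put

$$
\Phi(z)=f(z)\exp\Big(-N\ell-\sum_jn_jg_j(z)\Big).
$$

This function is analytic off $S$, and its modulus extends continuously to $S$. It vanishes at infinity because $\sum_j n_j>2N$. On the real line, (2.2) gives

$$
|\Phi|=|f|\,w\,e^{NU}h,\qquad h=\exp\Big(-\sum_j\theta_j\operatorname{Re}g_j\Big). \tag{A.1}
$$

Here $c^{-1}(1+|x|)^{-q}\le h(x)\le c$, with $c$ independent of $N$.

Let $x$ be real with $\operatorname{dist}(x,S)\ge\delta$. Apply Cauchy's formula in the exterior of $S$ and shrink the contour onto the two sides of the cuts. This gives $|\Phi(x)|\le(\pi\delta)^{-1}\int_S|\Phi|\,dy$. Since $U=0$ on $S$, (A.1) turns this into

$$
|f(x)|\,w(x)\le\frac{c^2}{\pi\delta}\,(1+|x|)^q\,e^{-NU(x)}\int_S|f|\,w\,dy . \tag{A.2}
$$

Thus (3.4) holds with

$$
\eta_N=\frac{c^2}{\pi\delta}\int_{\mathbb R\setminus S}(1+|x|)^{k+q}e^{-NU(x)}\,dx .
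$$

Off $S$ we have $U\ge0$ and $U'=P\sqrt\sigma$. A zero of $U$ there is a minimum, hence one of the finitely many zeros of $P$. The integrand therefore decreases to zero almost everywhere. It is integrable for $N=1$, because $U\sim V$ at infinity. Dominated convergence gives $\eta_N\to0$.
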